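# A Short Proof of NASA's Regret Bound via a Single Potential

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Noise Adaptive Stochastic Approximation (NASA), due to Ouyang and Gray, is mirror descent with stepsizes driven by the deviations of the subgradients from their running mean. Its main theorem bounds the regret on convex losses in terms of these deviations.

We give a short, self-contained proof that uses one potential, one Cauchy–Schwarz inequality in the plane and one integral. It covers arbitrary norms and Bregman divergences, keeps all constants, and removes one of the two logarithmic terms. The theorem is false exactly as printed. We prove it with three small corrections and justify each by an example.

**Categories and Subject Descriptors:** F.1.2 [Theory of Computation]: Online computation; G.1.6 [Numerical Analysis]: Optimization

**General Terms:** Algorithms, Theory

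**Keywords:** online convex optimization, mirror descent, adaptive stepsizes, potential functions

## 1. INTRODUCTION

Online mirror descent has regret $O(\sqrt T)$ on convex losses when the subgradients and the Bregman divergence are bounded. With adaptive stepsizes, $T$ can be replaced by the sum of the squared subgradient norms [7]. The usual analysis combines Young's inequality, a summation by parts, and an inequality of Auer, Cesa-Bianchi and Gentile [1]. A compact recent version is in [8, Appendix E.2].

The regret can be much smaller when the subgradients stay close to their mean. Hazan and Kale [5, 6] proved bounds of this kind for linear losses, and optimistic methods obtain them by predicting the next subgradient [10]. Ouyang and Gray [9] obtain one for ordinary mirror descent by changing only the stepsize. Their main result, Theorem 4.5, rests on five lemmas, and we know of no later proof of it.

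In this paper we derive that bound from a single one-round inequality. Several ingredients come from earlier work. Centering at the running mean, and bounding the drift of that mean by a logarithm, appear in [6] and [9]. The three-point identity is that of Chen and Teboulle [4]. Potential proofs for first-order methods are surveyed in [2]. Campolongo and Orabona [3] also use inverse stepsizes that start at zero, and telescope a loss evaluated at the next iterate. Our contribution is the choice of potential, the Cauchy–Schwarz step that controls it, and the corrected and sharpened statement. No result of these papers is assumed.

Section 3 states the algorithm and the bound. Section 4.1 contains the whole proof, and Section 4.2 shows why the printed statement must be corrected. The strongly convex and stochastic theorems of [9] use other stepsizes and are not treated here.

## 2. NOTATIONS AND ASSUMPTIONS

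Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual norm $\|\cdot\|_*$. Logarithms are natural.

**ASSUMPTION 2.1.** *The set $\mathcal X\subseteq\mathbb R^d$ is closed and convex, and the losses $f_1,\dots,f_T:\mathbb R^d\to\mathbb R$ are convex. The function $\omega$ is differentiable and $\alpha$-strongly convex on $\mathcal X$, so that*
$$\psi(a,b):=\omega(a)-\omega(b)-\langle\nabla\omega(b),a-b\rangle\ \ge\ \frac\alpha2\|a-b\|^2. \tag{1}$$

In round $t$ the learner plays $x_t\in\mathcal X$ and receives $g_t\in\partial f_t(x_t)$. The regret is $R(T):=\sum_{t=1}^T[f_t(x_t)-f_t(x^*)]$, where $x^*$ minimizes $\sum_t f_t$ over $\mathcal X$. With $\bar g_{1:0}:=0$, put
$$\bar g_{1:t}:=\frac1t\sum_{i=1}^t g_i,\qquad \bar\delta_t:=g_t-\bar g_{1:t},\qquad \gamma_t:=\bar g_{1:t}-\bar g_{1:t-1}.$$
Since $g_t=t\,\bar g_{1:t}-(t-1)\bar g_{1:t-1}$, we have, as also noted in [9],
$$\gamma_1=g_1,\qquad \bar\delta_t=(t-1)\gamma_t. \tag{2}$$
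Finally, let
$$\Delta:=\max_{t\le T}\|\bar\delta_t\|_*,\quad \Gamma:=\max_{t\le T}\|\gamma_t\|_*,\quad B:=\max_{t\le T+1}\|x_t\|,\quad C:=\langle\bar g_{1:T},x_{T+1}\rangle .$$

## 3. THE ALGORITHM AND ITS BOUND

Given a parameter $D>0$, NASA uses the inverse stepsizes
$$\lambda_t:=\frac{r_t}{\sqrt\alpha\,D},\qquad\text{where}\quad r_t:=\Big(\sum_{i=1}^t\|\bar\delta_i\|_*^2\Big)^{1/2},\quad r_0:=0,$$
and the update
$$x_{t+1}\in\arg\min_{z\in\mathcal X}\ \langle g_t,z\rangle+\lambda_t\,\psi(z,x_t). \tag{3}$$
The stepsize $\eta_t=1/\lambda_t$ is infinite while $r_t=0$, which always includes round 1. Then (3) minimizes a linear function. We assume that a minimizer exists, as it does for compact $\mathcal X$, and any minimizer may be chosen.

**ASSUMPTION 3.1.** *$\psi(x^*,x_t)\le D^2$ for all $t\le T$.*

The bound under study has the form
$$R(T)\ \le\ \frac{2D}{\sqrt\alpha}\sqrt{\sum_{t=1}^T\|\bar\delta_t\|_*^2}\ -\ C\ +\ BK. \tag{4}$$
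Theorem 4.5 of [9] takes $K=K(s_1,t_1)$, where
$$K(s,u):=\Delta\Big(1+\log\sum_{t=s}^T\frac{\|\bar\delta_t\|_*}{\Delta}\Big)+\Gamma\Big(1+\log\sum_{t=u}^T\frac{\|\gamma_t\|_*}{\Gamma}\Big). \tag{5}$$
Here $s_1$ is the first $\tau$ with $\sum_{t\le\tau}\|\bar\delta_t\|_*\ge\Delta$, and $t_1$ is the first $\tau$ with $\sum_{t\le\tau}\|\gamma_t\|_*\ge\Gamma$. A term of (5) is read as zero if its prefactor is zero. Both logarithms in $K(s_1,t_1)$ are nonnegative, because an index attaining $\Delta$ is at least $s_1$ and an index attaining $\Gamma$ is at least $t_1$.

We make three corrections to the printed statement.

1. The term $-C$ stands outside the square root, as in equations (20)–(22) of [9].
2. The constant $D^2$ bounds $\psi(x^*,x_t)$ rather than $\psi(x_t,x^*)$. This is the order that occurs in equation (17) of [9].
3. One of the two lower limits $s_1,t_1$ is replaced by $1$. Either choice works: Theorem 4.2 replaces $s_1$, and Appendix A replaces $t_1$.

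## 4. REGRET ANALYSIS

### 4.1 General Convex Functions

Write $\rho:=D/\sqrt\alpha$, so that $\lambda_t=r_t/(\alpha\rho)$ and $D^2\lambda_t=\rho r_t$. Our potential is
$$P_t:=\lambda_t\,\psi(x^*,x_{t+1})+\langle\bar g_{1:t},x_{t+1}\rangle .$$

**LEMMA 4.1.** *Under Assumptions 2.1 and 3.1, for $1\le t\le T$,*
$$\langle g_t,x_t-x^*\rangle+P_t-P_{t-1}\ \le\ 2\rho\,(r_t-r_{t-1})+B\|\gamma_t\|_* .$$

PROOF. First-order optimality in (3) and the definition of $\psi$ give
$$\begin{aligned}\langle g_t,x_{t+1}-x^*\rangle&\le\lambda_t\langle\nabla\omega(x_{t+1})-\nabla\omega(x_t),\,x^*-x_{t+1}\rangle\\&=\lambda_t\big[\psi(x^*,x_t)-\psi(x^*,x_{t+1})-\psi(x_{t+1},x_t)\big].\end{aligned} \tag{6}$$
Let $m:=\|x_t-x_{t+1}\|$. The plane vector $(\|\bar\delta_t\|_*,\,r_{t-1})$ has length $r_t$. Pairing it with $(m,\rho)$ and using Cauchy–Schwarz and then (1), we get
$$\langle\bar\delta_t,x_t-x_{t+1}\rangle+\rho r_{t-1}\le r_t\sqrt{\rho^2+m^2}\le r_t\Big(\rho+\frac{m^2}{2\rho}\Big)\le\rho r_t+\lambda_t\psi(x_{t+1},x_t). \tag{7}$$
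Add (6) and (7), and substitute $\bar\delta_t=g_t-\bar g_{1:t}$:
$$\langle g_t,x_t-x^*\rangle+P_t-P_{t-1}\le\rho(r_t-r_{t-1})+(\lambda_t-\lambda_{t-1})\psi(x^*,x_t)+\langle\gamma_t,x_t\rangle .$$
On the right, the second term is at most $D^2(\lambda_t-\lambda_{t-1})=\rho(r_t-r_{t-1})$, and the third is at most $B\|\gamma_t\|_*$. □

Summing the lemma gives the regret bound.

**THEOREM 4.2.** *Under Assumptions 2.1 and 3.1, the bound (4) holds with $K=\sum_{t=1}^T\|\gamma_t\|_*$. Moreover,*
$$\sum_{t=1}^T\|\gamma_t\|_*\ \le\ \|g_1\|_*+\Delta\Big(1+\log\sum_{t=1}^T\frac{\|\bar\delta_t\|_*}{\Delta}\Big)\ \le\ K(1,t_1). \tag{8}$$
*In particular, (4) holds with $K=K(1,t_1)$.*

PROOF. By convexity, $R(T)\le\sum_t\langle g_t,x_t-x^*\rangle$. Since $P_0=0$ and $P_T\ge C$, summing Lemma 4.1 proves the first claim.

For (8), let $S:=\sum_t\|\bar\delta_t\|_*\ge\Delta$. By (2) and the identity $1/k=\int_k^\infty y^{-2}\,dy$,
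$$\sum_{t=2}^T\|\gamma_t\|_*=\sum_{k=1}^{T-1}\frac{\|\bar\delta_{k+1}\|_*}{k}=\int_1^\infty\sum_{\substack{1\le k<T\\ k\le y}}\|\bar\delta_{k+1}\|_*\,\frac{dy}{y^2}\le\int_1^\infty\frac{\min\{\Delta y,S\}}{y^2}\,dy=\Delta\Big(1+\log\frac S\Delta\Big). \tag{9}$$
The remaining term is $\|\gamma_1\|_*=\|g_1\|_*\le\Gamma$, and the second logarithm in $K(1,t_1)$ is nonnegative. □

**REMARK 4.3.** The proof in [9] uses its Lemmas 4.1, 4.2, 4.3, A.1 and A.3. The argument above saves work in three places. The first two are also savings over adapting the standard analysis [7, 8] to centered subgradients.

- Inequality (7) replaces both Young's inequality and the estimate of $\sum_t\|\bar\delta_t\|_*^2/r_t$ from [1]. That sum never arises. Nothing is divided by $r_t$, so rounds with infinite stepsize need no separate treatment.
- The telescoping of $P_t$ replaces two summations by parts, one for the divergences and one for the running means. The term $-C$ comes from its final value.
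- The drift of the mean is bounded by one integral, without being split into two series with thresholds. By (8), the entire $\Gamma$ term of (5) can be replaced by $\|g_1\|_*$.

### 4.2 Necessity of the Corrections

The coefficient $\sum_t\|\gamma_t\|_*$ in Theorem 4.2 is the smallest possible, for every sequence of magnitudes $\|\gamma_t\|_*$.

**PROPOSITION 4.4.** *Let $c_1,\dots,c_T\ge0$ and $K<\sum_tc_t$. There is a run of NASA that satisfies Assumptions 2.1 and 3.1, has $\|\gamma_t\|_*=c_t$ for all $t$, and violates (4).*

PROOF. Take $\mathcal X=[b,b+1]$ with $b>0$, $\omega(x)=x^2/2$, $\alpha=1$ and $D^2=1/2$. Let $f_t(x)=g_tx$ with $g_t=c_1+\dots+c_{t-1}+tc_t$. Then $\bar g_{1:t}=c_1+\dots+c_t$, so $\gamma_t=c_t$.

All slopes are nonnegative and $\lambda_1=0$. Hence $x_1=b+1$, $x_2=\dots=x_{T+1}=b=x^*$ is a run of (3), and $D^2=\max_t\psi(x^*,x_t)$. Its regret is $c_1$. The right side of (4) equals
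$$\sqrt2\,r_T-b\sum_tc_t+(b+1)K,$$
which tends to $-\infty$ as $b\to\infty$. □

By (2), the printed coefficient $K(s_1,t_1)$ depends only on the magnitudes $\|\gamma_t\|_*$. It is therefore valid for all runs with given magnitudes if and only if $K(s_1,t_1)\ge\sum_t\|\gamma_t\|_*$. In that case it follows from Theorem 4.2. The next example shows that this condition can fail.

**EXAMPLE 4.5 (corrections 1 and 3).** In the construction above take $(c_1,c_2,c_3)=(49,50,26)$ and $b=100$. The slopes are $(49,149,177)$ and the deviations $\bar\delta_t$ are $(0,50,52)$. Thus $\Delta=52$, $\Gamma=50$, $s_1=3$, $t_1=2$, and
$$K(s_1,t_1)=52+50\,(1+\log1.52)<123<125=c_1+c_2+c_3 .$$
The regret is $49$, while the right side of (4) is less than $103-12500+101\cdot123=26$. So the two lower limits cannot both be kept. If $-C$ were placed under the square root, the radicand would be $5204-12500<0$.

**EXAMPLE 4.6 (correction 2).** Take $\mathcal X=[\varepsilon,1]$, $\omega(x)=x\log x$, $\alpha=1$ and $x_1=\varepsilon$. Use six linear losses with slopes $1,-1,-1,-1,-1,-1$, so that $x^*=1$. With the arguments of $\psi$ reversed, $D^2=\max_t\psi(x_t,x^*)=\psi(\varepsilon,1)<1$.

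Here $x_2=\varepsilon$. For $t\ge2$ we have $\bar\delta_t=-2/t$, so $1\le r_t<\sqrt2$ and $\lambda_t\ge1$. Hence $x_{t+1}=\min\{1,e^{1/\lambda_t}x_t\}\le e\,x_t$. As $\varepsilon\to0$, all iterates tend to $0$, so $B,C\to0$ and $R(6)\to4$. For any choice of lower limits in (5), the right side of (4) is at most $2\sqrt2+o(1)$. The bound therefore fails for small $\varepsilon$. Related failures of mirror descent under unbounded divergences are given in [7].

## 5. CONCLUSIONS

NASA's regret bound for convex losses follows by adding a planar Cauchy–Schwarz inequality to the optimality condition of the update and telescoping. The resulting coefficient of $B$ is the path length of the running mean, and no smaller function of the variation magnitudes can replace it. One integral turns it into the corrected logarithmic bound of [9].

## 6. REFERENCES

[1] P. Auer, N. Cesa-Bianchi, and C. Gentile. Adaptive and self-confident on-line learning algorithms. *Journal of Computer and System Sciences*, 64(1):48–75, 2002.

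[2] N. Bansal and A. Gupta. Potential-function proofs for first-order methods. arXiv:1712.04581, 2017.

[3] N. Campolongo and F. Orabona. Temporal variability in implicit online learning. In *NeurIPS*, 2020.

[4] G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization*, 3(3):538–543, 1993.

[5] E. Hazan and S. Kale. Extracting certainty from uncertainty: Regret bounded by variation in costs. *Machine Learning*, 80(2–3):165–188, 2010.

[6] E. Hazan and S. Kale. Better algorithms for benign bandits. *Journal of Machine Learning Research*, 12:1287–1311, 2011.

[7] F. Orabona and D. Pál. Scale-free online learning. arXiv:1601.01974, 2016.

[8] W. Ou and X. Wang. Revisiting AdaGrad in stochastic convex optimization: Last iterates, high probability, and lower bounds. arXiv:2609.32729, 2026.

[9] H. Ouyang and A. Gray. NASA: Achieving lower regrets and faster rates via adaptive stepsizes. In *KDD*, 2012.

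[10] A. Rakhlin and K. Sridharan. Online learning with predictable sequences. arXiv:1208.3728, 2012.

## APPENDIX

## A. KEEPING THE PRINTED LOWER LIMITS

Section 4 does not use this appendix. It shows that $t_1$ may be changed in place of $s_1$, and that neither needs changing when the iterates are near the origin.

**PROPOSITION A.1.** *Under Assumptions 2.1 and 3.1, the bound (4) holds with $K=K(s_1,1)$. If $B\le D/\sqrt\alpha$, it also holds with $K=K(s_1,t_1)$.*

PROOF. If $s_1\le2$, both claims follow from Theorem 4.2, because $\bar\delta_1=0$. Suppose $s_1\ge3$, and put $A:=\sum_{t=s_1}^T\|\bar\delta_t\|_*/\Delta\ge1$ and
$$W:=\frac{\|\bar\delta_2\|_*}{2}+\sum_{t=3}^T\frac{\|\bar\delta_t\|_*}{t-1}.$$
The terms with $t<s_1$ contribute at most $\Delta/2$. Bounding the others as in (9) gives
$$W\le\frac\Delta2+\Delta\int_2^\infty\frac{\min\{y-1,A\}}{y^2}\,dy=\Delta\Big(1+\log\frac{A+1}2\Big)\le\Delta(1+\log A).$$

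By (2), $\|\gamma_t\|_*=(\|\bar\delta_t\|_*+\|\gamma_t\|_*)/t$. Applying the integral estimate (9) to the numbers $\|\gamma_t\|_*$, we obtain
$$\sum_t\|\gamma_t\|_*\le W+\sum_t\frac{\|\gamma_t\|_*}{t}\le K(s_1,1).$$
With Theorem 4.2, this proves the first claim.

For the second claim, (2) gives
$$\sum_t\|\gamma_t\|_*=\|\gamma_1\|_*+W+\tfrac12\|\bar\delta_2\|_*\le K(s_1,t_1)+\tfrac12\|\bar\delta_2\|_* .$$
In round 2 we have $r_1=0$, so the left side of (7) is at most $r_2m\le r_2\big(\rho/2+m^2/(2\rho)\big)$. This improves (7), and hence the regret bound, by $\rho\|\bar\delta_2\|_*/2$. When $B\le\rho$, the improvement absorbs the excess $B\|\bar\delta_2\|_*/2$. □
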